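\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Cer}{C_{\mathrm{er}}}
\newcommand{\Csem}{C_{\mathrm{sem}}}
\newcommand{\Chat}{\widehat C_{\mathrm{w}}}
\newcommand{\hD}{\widehat D}
\newcommand{\hchi}{\widehat\chi}

\title{Perfect Secrecy with High Probability\\ for Quantum Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask at which rates a finite-dimensional classical-quantum or quantum wiretap
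channel can carry a message that is perfectly secret except with a small
probability. We show that the capacity is the regularized difference between
the Holevo information of the receiver and the Belavkin--Staszewski information
of the eavesdropper, and we achieve it with modular codes built on explicit
biregular irreducible functions (BRI functions). When the eavesdropper holds the
whole environment, this capacity equals the semantic secrecy capacity at every
extreme point of the set of quantum channels, and it is zero at every interior
point.
\end{abstract}

\section{Introduction}

We consider a sender who transmits classical messages to an intended receiver,
while an eavesdropper obtains a quantum system that depends on the channel
input. The classical version of this model is due to Wyner~\cite{Wyner}. The
strong secrecy capacity of the quantum version was found in~\cite{Devetak,CWY}.
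Boche, Cai, Deppe, Ferrara and Wiese~\cite{BCDFW} showed that the same rate is
achieved with semantic security~\cite{BTV} by modular codes, which combine a
transmission code with a BRI function~\cite{WB}.

The security parameter $\epsilon$ of a code is often read as the probability
that secrecy fails. Against a quantum adversary, this reading is usually
justified for each of her measurements separately~\cite{RK}, and it has been
disputed in quantum key distribution (see~\cite{Iwakoshi}). In this paper we
ask which rates remain if it is taken literally. We require the eavesdropper's
state for the message $m$ to be a mixture
\begin{equation}\label{eq:mixture}
  \rho_m=(1-\epsilon)\,\omega+\epsilon\,\omega_m ,
\end{equation}
where the state $\omega$ is the same for all messages. She then learns no more
than she would from an erasure channel, so we speak of \emph{erasure security}.
The question is suggested by the security proof of~\cite{BCDFW}. That proof
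replaces the eavesdropper's channel $V$ by a subnormalized channel $V'\le V$,
which amounts to discarding an event of small probability.

In Section~\ref{sec:capacity} we determine the erasure secrecy capacity $\Cer$
of every finite-dimensional wiretap channel. It is given by the usual
multi-letter formula, with the eavesdropper's Holevo information $\chi$
replaced by its analogue $\hchi$ for the Belavkin--Staszewski relative
entropy~\cite{BS}.

In Section~\ref{sec:bri} we construct the codes. They are BRI modular codes in
which the sender, with a small probability, ignores the message and transmits
noise. We also show that over a random transmission code such an encoder needs
exactly $\hchi$ random bits per channel use. A consequence is that the
inequality $V'\le V^{\otimes n}$ asserted in the appendix of~\cite{BCDFW} does
not hold in general, although the coding theorem proved there remains true
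(Remark~\ref{rem:domination}).

In Section~\ref{sec:comparison} we compare $\Cer$ with the semantic secrecy
capacity $\Csem$. Our main result there is that \emph{no rate is lost if the
eavesdropper's outputs span an algebra}, for instance if they span all
operators. This happens even though $\hchi>\chi$ for noncommuting states, and
the proof uses a different kind of code. It is one case of
Theorem~\ref{thm:evaluation}, which has the following consequences.
\begin{itemize}
\item Let the eavesdropper hold the environment of a quantum channel. If the
channel is an extreme point of the set of channels, like amplitude damping,
then $\Cer=\Csem$. If it is an interior point, like a depolarizing channel
with arbitrarily weak noise, then $\Cer=0$.
\item For a classical-quantum channel with two input letters, $\Cer$ is the
semantic secrecy capacity against an explicit classical eavesdropper. It can be
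zero although $\Csem>0$, and further letters that only give the receiver an
erasure symbol can make it positive.
\end{itemize}

The closest earlier work is that of Regula, Lami, Berta and
Tomamichel~\cite{RLBT}. For two states, the least $\epsilon$
in~\eqref{eq:mixture} is Matsumoto's maximal trace distance~\cite{Matsumoto}.
They prove an asymptotic equipartition property for this distance. They deduce
that Belavkin--Staszewski quantities govern several dilution and simulation
tasks, whereas distillation and assisted channel coding are unaffected. To our
knowledge, wiretap coding has not been studied in this setting. Equipartition
alone does not settle it, since exponentially many states must share one common
part, and since the rate it suggests can be beaten. For a general family of
states, the largest $1-\epsilon$ in~\eqref{eq:mixture} is a quantum Doeblin
coefficient~\cite{Hirche,GHNW}.

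\section{Basic Notations and Definitions}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and
logarithms are to base $2$. We write $\mathcal L(H)$ for the operators and
$\mathcal S(H)$ for the states on $H$, and $\id$ for the identity. The symbols
$\|\cdot\|$, $S(\cdot)$ and $D(\cdot\|\cdot)$ denote the operator norm, the von
Neumann entropy and the quantum relative entropy. Expressions such as
$\{A\le\gamma\}$ denote spectral projectors. Inverses are taken on the support.

For $\rho,\sigma\ge0$ with $\supp\rho\subseteq\supp\sigma$, let
$A=\sigma^{-1/2}\rho\sigma^{-1/2}$. The Belavkin--Staszewski relative entropy is
\[
  \hD(\rho\|\sigma)\coloneqq\tr g(\rho,\sigma),\qquad
  g(\rho,\sigma)\coloneqq\sigma^{1/2}(A\log A)\sigma^{1/2}.
\]
We use two known facts. First,
\begin{equation}\label{eq:BSvsU}
  \hD(\rho\|\sigma)\ge D(\rho\|\sigma),\quad
  \text{with equality if and only if }\rho\sigma=\sigma\rho
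\end{equation}
(see~\cite{HP,HM}). Second, $\hD$ is jointly convex and positively
homogeneous~\cite[Theorems~5.1 and~6.1]{Matsumoto}, so that
$\hD(\rho_1+\rho_2\|\sigma_1+\sigma_2)\le
\hD(\rho_1\|\sigma_1)+\hD(\rho_2\|\sigma_2)$.

Let $\rho,\sigma$ be states and $0\le\tau\le\rho$, and suppose that
$\tau\le a\sigma$ and $\rho\le b\sigma$ with $a,b\ge1$. Then
\begin{equation}\label{eq:split}
  \hD(\rho\|\sigma)\le
  \hD(\tau\|\tfrac12\sigma)+\hD(\rho-\tau\|\tfrac12\sigma)
  \le1+\log a+(1-\tr\tau)\log b ,
\end{equation}
because $0\le A\le\lambda\id$ implies $A\log A\le A\log\lambda$.

A \textbf{classical-quantum channel} is a map $V:\mathcal X\to\mathcal S(H)$.
For a distribution $P$ on $\mathcal X$ we put $PV=\sum_xP(x)V(x)$ and
\[
  \chi(P;V)=\sum_xP(x)D(V(x)\|PV),\qquad
  \hchi(P;V)=\sum_xP(x)\hD(V(x)\|PV).
\]
A random variable may stand in place of its distribution. For
$\mathcal D\subseteq\mathcal X$, the uniform average of $V(x)$ over
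$\mathcal D$ is written $V(\mathcal D)$.

\section{Semantic and Erasure Security}

A \textbf{classical-quantum wiretap channel} is a pair of channels
$W:\mathcal X\to\mathcal S(H)$ and $V:\mathcal X\to\mathcal S(H')$, leading to
the receiver and the eavesdropper. An \textbf{input} of length $n$ is a
distribution on $\mathcal X^n$.

\subsection{Codes}

For a finite family of states we define
\[
  \varphi(\{\rho_m\}_m)\coloneqq
  1-\max\{\tr\tau:\ 0\le\tau\le\rho_m\text{ for all }m\}.
\]
This is the least $\epsilon$ for which a decomposition~\eqref{eq:mixture} exists.

\begin{definition}[Code, error, failure probability]
A \textbf{code} $\mathcal C=\{E_m,D_m:m\in\mathcal M\}$ of length $n$ consists
of inputs $E_m$ of length $n$ and operators $D_m\ge0$ on $H^{\otimes n}$ with
$\sum_mD_m\le\id$. Its \textbf{error} and \textbf{failure probability} are
\[
  e(\mathcal C)=\max_m\big(1-\tr[D_m\,(E_mW^{\otimes n})]\big),\qquad
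  \varphi(\mathcal C)=\varphi(\{E_mV^{\otimes n}\}_m).
\]
A \textbf{common-randomness code} is a family $\{\mathcal C^s:s\in\mathcal S\}$
of codes with the same length and message set. Its error and failure
probability are $\E_Se(\mathcal C^S)$ and $\E_S\varphi(\mathcal C^S)$, where the
seed $S$ is uniform. The seed is thus public.
\end{definition}

Data processing from the erasure channel gives
$\chi(M;EV^{\otimes n})\le\varphi(\mathcal C)\log|\mathcal M|$ for every random
message $M$. Codes with exponentially small failure probability are therefore
semantically secure.

\subsection{Capacities}

\begin{definition}[Erasure secrecy]
A rate $R$ is \textbf{achievable} if, for every $\epsilon>0$ and all large $n$,
there is a code of length $n$ with $\log|\mathcal M|\ge n(R-\epsilon)$,
$e(\mathcal C)<\epsilon$ and $\varphi(\mathcal C)<\epsilon$. The supremum of the
achievable rates is the \textbf{erasure secrecy capacity} $\Cer(W,V)$. If
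common-randomness codes are allowed, we write $\Cer(W,V;cr)$.
\end{definition}

The semantic secrecy capacity is defined in the same way, with
$\max_M\chi(M;EV^{\otimes n})$ in place of $\varphi(\mathcal C)$.
By~\cite{Devetak,CWY,BCDFW},
\begin{equation}\label{eq:Csem}
  \Csem(W,V)=\sup_n\frac1n\sup_{P,E}
  \big(\chi(P;EW^{\otimes n})-\chi(P;EV^{\otimes n})\big),
\end{equation}
where $P$ is a distribution on a finite set and $E$ assigns an input of length
$n$ to each element of that set.

\subsection{Derandomization}

As in~\cite{WB,BCDFW}, the sender can choose the seed, send it with a
transmission code $\{E'_s,D'_s\}$ of length $n'$ and error $\epsilon'$, and then
send $N$ messages with $\mathcal C^s$. We call the result the derandomized code.

\begin{lemma}\label{lem:derandom}
The derandomized code has error at most $\epsilon'+N\,\E_Se(\mathcal C^S)$ and
failure probability at most $N\,\E_S\varphi(\mathcal C^S)$.
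\end{lemma}

\begin{proof}
The first claim is the union bound. Let $\tau_s$ be optimal for $\mathcal C^s$.
The positive operator $\E_S[E'_SV^{\otimes n'}\otimes\tau_S^{\otimes N}]$ lies
below the eavesdropper's state for every tuple of messages. Its trace is
$\E_S(1-\varphi(\mathcal C^S))^N\ge1-N\,\E_S\varphi(\mathcal C^S)$.
\end{proof}

\subsection{Quantum Channels}

We also allow $W$ and $V$ to be any two quantum channels with a common input
space $H_{\mathrm P}$. An input of length $n$ is then a state $E$ on
$H_{\mathrm P}^{\otimes n}$, and $EV^{\otimes n}$ means $V^{\otimes n}(E)$. The
definitions are unchanged. A finite family of inputs turns
$(W^{\otimes n},V^{\otimes n})$ into a classical-quantum wiretap channel,
so~\eqref{eq:Csem} still holds. The term \emph{wiretap channel} will cover both
cases. The eavesdropper \emph{holds the environment} if $W$ and $V$ are the two
marginals of an isometry $U:H_{\mathrm P}\to H\otimes H'$.

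\section{Erasure Secrecy Capacity}\label{sec:capacity}

We put
\begin{equation}\label{eq:Chat}
  \Chat(W,V)\coloneqq\sup_n\frac1n\sup_{P,E}
  \big(\chi(P;EW^{\otimes n})-\hchi(P;EV^{\otimes n})\big).
\end{equation}

\begin{theorem}\label{thm:capacity}
Every wiretap channel satisfies
\[
  \Cer(W,V)=\Cer(W,V;cr)=\Chat(W,V).
\]
\end{theorem}

\begin{proof}
Consider a code of length $n$ with error $e$ and failure probability $\varphi$.
Let $M$ be uniform, $\rho_m=E_mV^{\otimes n}$ and $\bar\rho=\E\rho_M$. An
optimal $\tau$ satisfies $\tau\le\bar\rho$, and
$\rho_m\le|\mathcal M|\bar\rho$. By~\eqref{eq:split},
\[
  \hchi(M;EV^{\otimes n})\le1+\varphi\log|\mathcal M| .
\]
Fano's inequality and the Holevo bound give
$\chi(M;EW^{\otimes n})\ge(1-e)\log|\mathcal M|-1$. Hence
\[
  (1-e-\varphi)\log|\mathcal M|\le n\,\Chat(W,V)+2 .
\]
Averaging over the seed shows that $\Cer\le\Cer(\,\cdot\,;cr)\le\Chat$.

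For achievability, fix $k$, $P$ and inputs $E$ of length $k$. Apply
Theorem~\ref{thm:bri} below to the classical-quantum wiretap channel
$(EW^{\otimes k},EV^{\otimes k})$. Composing the encoder with $E$ in each block
gives a code for $(W,V)$ with the same error and failure probability, and with
the rate divided by $k$. Other block lengths are reached by appending fixed
inputs.
\end{proof}

\begin{remark}
Suppose that we only require each \emph{pair} $\rho_m,\rho_{m'}$ to have a
common part $\tau_{mm'}\ge0$ of trace close to $1$. The converse goes through
with $\tau_m=\E\,\tau_{mM}$ in place of $\tau$. Message indistinguishability in
the maximal trace distance therefore has the same capacity.
\end{remark}

\section{Erasure Security with BRI Functions}\label{sec:bri}

\subsection{BRI functions}

Following~\cite{WB}, a function $f:\mathcal S\times\mathcal I\to\mathcal M$ is
\emph{biregular} if, for every $m$, the numbers $d=|f_s^{-1}(m)|$ and
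$d'=|\{s:f_s(c)=m\}|$ are nonzero and independent of $s$ and $c$. We take them
to be independent of $m$ as well. The function is a \emph{BRI function} if, in
addition, every matrix
\[
  P_{f,m}(c,c')=\frac{|\{s:f_s(c)=f_s(c')=m\}|}{d\,d'}
\]
has second largest singular value $\lambda_2<1$.

The bound of~\cite{BCDFW} in terms of $\lambda_2$ shows that each message is
hidden by most seeds. We need most seeds to hide all messages at once, and so
we use a particular family. It has been used for leakage-resilient storage
in~\cite{DDV}.

\begin{definition}[Polynomial functions]
Let $k,l\ge1$, let $t\ge2$ be even, and let $\mathbb F$ be the field with
$2^{\max(k,l)}$ elements. Fix $\mathcal R\subseteq\mathbb F$ of size $d=2^l$
and a surjective $\mathbb F_2$-linear map
$\pi:\mathbb F\to\mathcal M=\mathbb F_2^k$. The seeds are the polynomials over
$\mathbb F$ of degree less than $t$. On $\mathcal I=\mathcal R\times\mathcal M$
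we set
\[
  f_s(u,y)=y+\pi(s(u)).
\]
\end{definition}

We have $f_s^{-1}(m)=\{(u,m+\pi(s(u))):u\in\mathcal R\}$, and the values
$\pi(S(u))$ are uniform and $t$-wise independent. So $f$ is biregular. If $J$
denotes the projector onto the constant vectors, then
$P_{f,m}=J_{\mathcal R}\otimes J_{\mathcal M}
+\frac1d\,\id\otimes(\id-J_{\mathcal M})$. Thus $f$ is a BRI function with
$\lambda_2=1/d$.

The next lemma uses operator concentration in the manner of~\cite{AW}.
Concentration alone gives no common part, since states that are arbitrarily
close can have supports with trivial intersection. A small admixture of a fixed
state repairs this.

\begin{lemma}\label{lem:oneshot}
Let $f$ be a polynomial function, $U:\mathcal I\to\mathcal S(H)$ a channel and
$\sigma$ a state. Suppose that $0\le U'(c)\le U(c)$ and $U'(c)\le\gamma\sigma$
for all $c$, where $0<\gamma\le d$. For $0<\delta<1$ put
$\rho_{s,m}=(U(f_s^{-1}(m))+\delta\sigma)/(1+\delta)$. Then
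\[
  \E_S\,\varphi(\{\rho_{S,m}\}_m)\le1-\tr U'(\mathcal I)+2\delta
  +6\,t!\,(\dim H)^2|\mathcal M|\Big(\frac{\gamma}{d\delta^2}\Big)^{t/2}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma=U'(\mathcal I)+\sigma$. For fixed $m$, the operators
\[
  B_u=\Gamma^{-1/2}\,U'\big(u,m+\pi(S(u))\big)\,\Gamma^{-1/2},
  \qquad u\in\mathcal R,
\]
are $t$-wise independent. They satisfy $0\le B_u\le\gamma\id$ and
$\frac1d\sum_u\E B_u=\Gamma^{-1/2}U'(\mathcal I)\Gamma^{-1/2}\le\id$. Call a
seed good if $\|\frac1d\sum_u(B_u-\E B_u)\|\le\delta$ for every $m$. By
Lemma~\ref{lem:moment}, Markov's inequality and the union bound, the
probability that $S$ is not good is at most the last term of the claim. For a
good seed and every $m$,
\[
  U(f_s^{-1}(m))+\delta\sigma\ge U'(\mathcal I)-\delta\Gamma+\delta\sigma
  =(1-\delta)\,U'(\mathcal I).
\]
We may therefore take $\tau=\frac{1-\delta}{1+\delta}U'(\mathcal I)$, whose
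trace is at least $\tr U'(\mathcal I)-2\delta$.
\end{proof}

\subsection{BRI modular codes}

Fix a classical-quantum wiretap channel $(W,V)$ and a distribution $P$. We
discard the letters of probability zero and restrict $H'$ to the support of
$\sigma=PV$. Write $\sigma_n=\sigma^{\otimes n}$.

\begin{definition}
Let $\{x^n_c,D_c:c\in\mathcal I\}$ be a transmission code and let $f$ be
biregular. Their \textbf{modular code with dither} $\delta$ works as follows.
With probability $1/(1+\delta)$ the sender transmits $x_c^n$ for a uniform
$c\in f_s^{-1}(m)$. Otherwise the sender transmits a word drawn from $P^n$. The
receiver decodes $c$ and outputs $f_s(c)$.
\end{definition}

We need a subnormalized channel below $V^{\otimes n}$. We obtain it from
Matsumoto's reverse test~\cite{Matsumoto}, which also underlies the
equipartition property in~\cite{RLBT}. Put
$A(x)=\sigma^{-1/2}V(x)\sigma^{-1/2}$ and $A(x^n)=\bigotimes_iA(x_i)$, and let
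\[
  V_\gamma(x^n)=\sigma_n^{1/2}\,A(x^n)\{A(x^n)\le\gamma\}\,\sigma_n^{1/2}.
\]
Then $0\le V_\gamma(x^n)\le V^{\otimes n}(x^n)$ and
$V_\gamma(x^n)\le\gamma\sigma_n$. Let $\Lambda_x$ be the random variable that
takes the value $\log a$ with probability $a\tr[\sigma\{A(x)=a\}]$, for each
eigenvalue $a>0$ of $A(x)$. Its mean is $\hD(V(x)\|\sigma)$. With independent
summands,
\begin{equation}\label{eq:trace}
  \tr V_\gamma(x^n)=\Pr[\Lambda_{x_1}+\dots+\Lambda_{x_n}\le\log\gamma].
\end{equation}

\begin{theorem}\label{thm:bri}
Let $0<R<\chi(P;W)-\hchi(P;V)$.
\begin{enumerate}
\item There are BRI modular codes with dither that have rate at least $R$, a
seed of $O(n)$ bits, and exponentially small error and failure probability.
\item Their derandomized codes achieve the rate $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\hchi=\hchi(P;V)$ and choose $\beta>0$ with
$R+6\beta\le\chi(P;W)-\hchi$. Random codes drawn from $P^n$ have exponentially
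small average error at every rate below $\chi(P;W)$~\cite{Hayashi07}. Discard
the codewords with large error and those whose type is farther than $n^{-1/3}$
from $P$. This leaves transmission codes with at least $2^{n(\chi(P;W)-\beta)}$
codewords and exponentially small maximal error. Set
\[
  \gamma=2^{n(\hchi+\beta)},\qquad\delta=2^{-n\beta},\qquad
  l=\lceil n(\hchi+4\beta)\rceil,\qquad k=\lceil nR\rceil ,
\]
and fix an even $t$ with $t\beta/2>2\log\dim H'+R$. For large $n$ there are
enough codewords to index them by $\mathcal I=\mathcal R\times\mathcal M$.

The dither adds at most $\delta$ to the error. Apply Lemma~\ref{lem:oneshot}
with $U(c)=V^{\otimes n}(x^n_c)$, $U'(c)=V_\gamma(x^n_c)$ and the state
$\sigma_n$. By~\eqref{eq:trace} and Hoeffding's inequality,
$1-\tr U'(\mathcal I)$ is exponentially small. So is the last term of the
lemma, because $\gamma/(d\delta^2)\le2^{-n\beta}$. This proves the first claim.

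The seed has $t\max(k,l)$ bits, so it can be sent with $t$ blocks of the same
transmission code. Lemma~\ref{lem:derandom} with $N=n$ gives codes of length
$n^2+tn$ with vanishing error and failure probability, and with rate tending to
$R$. Other lengths are reached by appending fixed letters.
\end{proof}

\subsection{The randomness of the encoder}

The encoder above uses about $n\hchi(P;V)$ random bits, whereas $n\chi(P;V)$
bits suffice for semantic security. Over a random transmission code, no
biregular function does better. Let $F_n(\gamma)=\E\tr V_\gamma(X^n)$ with
$X^n\sim P^n$.

\begin{theorem}\label{thm:threshold}
Draw the codewords $x_c^n$ independently from $P^n$. Let $\bar\varphi$ be the
expected failure probability of the modular code with dither $\delta$, where
$|\mathcal M|\ge2$ and the preimages have size $d$.
\begin{enumerate}
\item For any biregular functions chosen independently of the codewords and any
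$\delta\to0$, we have $1-\bar\varphi\le F_n(nd)+o(1)$.
\item For polynomial functions with $t=2n$, $\delta=1/n$ and
$\log|\mathcal M|=O(n)$, we have $1-\bar\varphi\ge F_n(d/n^5)-o(1)$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:trace} and the law of large numbers, $\bar\varphi$ drops from $1$
to $0$ when $\frac1n\log d$ crosses $\hchi(P;V)$. If $\Lambda_X$ has variance
$v>0$ and $\log d=n\hchi(P;V)+a\sqrt{nv}+o(\sqrt n)$, both bounds tend to the
standard normal distribution function at $a$. The corresponding result for the
trace distance, with threshold $\chi(P;V)$, is in~\cite{SGC}. Between the two
thresholds no measurement distinguishes the messages, so the converse cannot
rest on one. We use a sum of projectors in the frame where $\sigma_n$ is the
identity.

\begin{proof}
For the second claim, apply Lemma~\ref{lem:oneshot} with $\gamma=d/n^5$ and
average over the codewords. The last term vanishes because
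$(2n)!\,n^{-3n}\le(4/n)^n$.

For the first claim, fix the seed and two messages $m\ne m'$, and let
$\gamma=nd$. Write $A_c=A(x_c^n)$, and let $\bar A_m$ be the average of $A_c$
over $f_s^{-1}(m)$. An optimal $\tau$ has the form
$\sigma_n^{1/2}T\sigma_n^{1/2}$, where
$0\le T\le(\bar A_m+\delta\id)/(1+\delta)$ and likewise for $m'$. Put
\[
  \Pi_c=\{A_c>\gamma\},\qquad \Sigma=\sum_{c\in f_s^{-1}(m)}\Pi_c,\qquad
  \langle Y\rangle=\E\tr[\sigma_nY].
\]
Since $\E A_c=\id$, we have $0\le\E\Pi_c\le\id/\gamma$. Hence
$\langle\Sigma^2\rangle\le d/\gamma+(d/\gamma)^2\le2/n$.

For a random $B\ge0$, the map $Y\mapsto\langle Y^*BY\rangle^{1/2}$ is a
seminorm. Therefore
\[
  \langle T\rangle^{1/2}\le\langle\Sigma T\Sigma\rangle^{1/2}
  +\langle(\id-\Sigma)T(\id-\Sigma)\rangle^{1/2}.
\]
The operator $\bar A_{m'}$ has mean $\id$ and is independent of $\Sigma$, so
$\langle\Sigma T\Sigma\rangle\le\langle\Sigma^2\rangle\le2/n$. By symmetry, for
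any one $c\in f_s^{-1}(m)$,
\[
  \langle(\id-\Sigma)T(\id-\Sigma)\rangle\le
  \langle(\id-\Sigma)A_c(\id-\Sigma)\rangle+\delta(1+2/n).
\]
Finally, $\Sigma'=\Sigma-\Pi_c$ is independent of $A_c$, and
$\langle\Sigma'^2\rangle\le2/n$. Thus
\begin{align*}
  \langle(\id-\Sigma)A_c(\id-\Sigma)\rangle^{1/2}
  &\le\langle(\id-\Pi_c)A_c(\id-\Pi_c)\rangle^{1/2}
     +\langle\Sigma'A_c\Sigma'\rangle^{1/2}\\
  &\le F_n(\gamma)^{1/2}+(2/n)^{1/2}.
\end{align*}
Altogether $\E\tr\tau=\langle T\rangle\le F_n(nd)+o(1)$, uniformly in the seed.
\end{proof}

\begin{remark}\label{rem:domination}
In the appendix of~\cite{BCDFW}, $V'(x^n)$ is obtained by applying two typical
projectors to $V^{\otimes n}(x^n)$, and it is asserted that
$V'\le V^{\otimes n}$. For a small typicality parameter, $V'$ has trace close to
$1$ on typical words and $V'(x^n)\le2^{n(\chi(P;V)+\beta)}\sigma_n$ with $\beta$
small. If the assertion held, Lemma~\ref{lem:oneshot} would give
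$\bar\varphi\to0$ at $\frac1n\log d\to\chi(P;V)+2\beta$. By~\eqref{eq:BSvsU},
this contradicts Theorem~\ref{thm:threshold} whenever some $V(x)$ does not
commute with $PV$. The coding theorem of~\cite{BCDFW} survives. Indeed, $V'$ is
exponentially close to $V^{\otimes n}$ in trace norm on typical words. One can
apply their leakage bound to a normalized channel above $V'$ and then use the
continuity of the entropy.
\end{remark}

\section{Comparison with Semantic Security}\label{sec:comparison}

By~\eqref{eq:BSvsU} we have $\Cer\le\Csem$. In view of
Theorem~\ref{thm:threshold}, one might expect a gap for almost every quantum
eavesdropper. We now show that the answer depends on the linear span of her
outputs.

\begin{theorem}\label{thm:evaluation}
Let $(W,V)$ be a wiretap channel with $V=K\widetilde V(\cdot)K^*$, where
$\widetilde V$ is a channel with outputs in a $*$-algebra $\mathcal A$, and $K$
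is an injective linear map with $\tr KYK^*=\tr Y$ for all $Y\in\mathcal A$.
Suppose that $\mathcal A$ is commutative or is spanned by the outputs of
$\widetilde V$. Then
\[
  \Cer(W,V)=\Csem(W,\widetilde V).
\]
In particular, $\Cer(W,V)=\Csem(W,V)$ if the complex linear span of the outputs
of $V$ is closed under multiplication.
\end{theorem}

We prove the last statement first. The idea is to choose the dither with more
care. The rare event in which the sender ignores the message can be used to
prepare a state that dominates the disturbance caused by a typical projector.
The sender can do this when the states to be mixed are close together. We
therefore divide the mixing into many small steps.

\subsection{Covering in small steps}

In this subsection the outputs of $V$ span an algebra $\mathcal A$. After
restricting $H'$ to the joint support of the outputs, $\id\in\mathcal A$. Let
$\mathcal K_n$ consist of the nonnegative multiples of the states
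$EV^{\otimes n}$, where $E$ is any input of length $n$. This is a closed convex
cone, and it contains all $n$-fold tensor products of elements of
$\mathcal K_1$. It contains a positive definite operator, so
\[
  \|Y\|_V\coloneqq\min\{\tr\omega:\ \omega\in\mathcal K_n,\ -\omega\le Y\le\omega\}
\]
is a norm on the Hermitian operators.

We call a state $\rho\in\mathcal A$ \emph{$r$-interior} if every Hermitian
$Y\in\mathcal A$ with $\|Y-\rho\|\le r$ lies in $\mathcal K_1$. Such states
satisfy $\rho\ge r\id$ and form a convex set. They exist for small $r>0$,
because $\mathcal K_1$ spans the Hermitian part of $\mathcal A$. Below, a word
as a subscript denotes the tensor product over its letters.

\begin{lemma}\label{lem:step}
Let $(X,Y)$ be finite random variables, let the states $\rho_x$ be
$r$-interior, and put $\sigma_y=\E[\rho_X\mid Y=y]$. Suppose that
$\|\rho_X-\sigma_Y\|\le r/2$ almost surely. Let $\beta>0$ and
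\[
  \log d\ge n\big(\E S(\sigma_Y)-\E S(\rho_X)+3\beta\big).
\]
Draw $Y^n$ from $P_Y^n$ and then $X^n(1),\dots,X^n(d)$ independently from
$P_{X|Y}^n(\cdot|Y^n)$. Then
\[
  \lim_{n\to\infty}
  \E\,\Big\|\frac1d\sum_{j=1}^d\rho_{X^n(j)}-\sigma_{Y^n}\Big\|_V=0 .
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_{Y^n}$ and $\rho=\rho_{X^n(1)}$. Put
$a=2^{-n(\E S(\rho_X)-\beta)}$, $b=2^{-n(\E S(\sigma_Y)+\beta)}$ and
\[
  \rho_>=\rho\{\rho>a\},\quad \rho_\le=\rho-\rho_>,\quad Q=\{\sigma<b\},\quad
  \rho'=(\id-Q)\rho_\le(\id-Q).
\]
Define $\rho'_j$ from $X^n(j)$ in the same way. We have
$0\le\rho'\le a(\id-Q)\le(a/b)\sigma$ and
$\E[\rho'|Y^n]\le(\id-Q)\sigma(\id-Q)\le\sigma$. Also $a/b\le2^{-n\beta}d$. Let
\[
  Z=\sigma^{-1/2}\Big(\frac1d\sum_j\rho'_j-\E[\rho'|Y^n]\Big)\sigma^{-1/2}.
\]
Lemma~\ref{lem:moment}, applied conditionally on $Y^n$, gives
$\E\|Z\|\le(6\,t!\,(\dim H')^{2n})^{1/t}\,2^{-n\beta/2}$. This tends to zero for
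a large fixed $t$. Since $\sigma\in\mathcal K_n$, we have
$\|\sigma^{1/2}Z\sigma^{1/2}\|_V\le\|Z\|$. As $\sigma=\E[\rho|Y^n]$, the
expectation in the lemma is at most $\E\|Z\|+2\,\E\|\rho-\rho'\|_V$.

Now $\rho-\rho'=\rho_>+(Q\rho_\le+\rho_\le Q)-Q\rho_\le Q$. For every $\eta>0$
we have $\pm(Q\rho_\le+\rho_\le Q)\le\eta\rho_\le+\eta^{-1}Q\rho_\le Q$, and so
\[
  \pm(\rho-\rho')\le\rho_>+\eta\rho+(1+\eta^{-1})\,Q\rho Q .
\]
Since $\|\rho\|_V\le1$ and $\eta$ is arbitrary, it remains to prove that
$\E\|\rho_>\|_V$ and $\E\|Q\rho Q\|_V$ tend to zero.

For all sufficiently small $\alpha>0$, the operators
\[
  \rho_x^{1+\alpha}\qquad\text{and}\qquad
  \theta_{xy}(u)=\sigma_y^{-\alpha/2+iu}\,\rho_x\,\sigma_y^{-\alpha/2-iu}
\]
lie in $\mathcal K_1$, for all real $u$ and all pairs $(x,y)$ of positive
probability. Indeed, they lie in $\mathcal A$, the states $\rho_x$ and
$\sigma_y$ are $r$-interior, and for small $\alpha$ we have
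$\|\rho_x^{1+\alpha}-\rho_x\|\le r$ and
$\|\theta_{xy}(u)-\sigma_y\|=\|\theta_{xy}(0)-\sigma_y\|\le r$.

We have $0\le\rho_>\le a^{-\alpha}\rho^{1+\alpha}\in\mathcal K_n$. Hence
\[
  \E\|\rho_>\|_V\le a^{-\alpha}\big(\E\tr\rho_X^{1+\alpha}\big)^n
  =2^{-n(\alpha\beta+O(\alpha^2))}.
\]
Let $\mathcal P$ be the pinching onto the eigenspaces of $\sigma$. There are at
most $\nu=(n+1)^{|\mathcal Y|\dim H'}$ of these, where $\mathcal Y$ is the
alphabet of $Y$. The pinching inequality $B\le\nu\mathcal P(B)$ for
$B\ge0$~\cite{Hayashi02} gives
\[
  0\le Q\rho Q\le\nu\,\mathcal P(Q\rho Q)
  \le\nu\,b^\alpha\,\mathcal P(\sigma^{-\alpha/2}\rho\,\sigma^{-\alpha/2}).
\]
The last operator lies in $\mathcal K_n$, because
\[
  \mathcal P(\sigma^{-\alpha/2}\rho\,\sigma^{-\alpha/2})
  =\lim_{T\to\infty}\frac1T\int_0^T
  \bigotimes_{i=1}^n\theta_{X_i(1)Y_i}(u)\,du .
\]
Consequently
\[
  \E\|Q\rho Q\|_V\le\nu\,b^\alpha\big(\E\tr\sigma_Y^{1-\alpha}\big)^n
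  =\nu\,2^{-n(\alpha\beta+O(\alpha^2))}.
\]
Both bounds tend to zero for a small fixed $\alpha$.
\end{proof}

We now chain such steps in a superposition code, as in the layered soft
covering of~\cite{Cuff}. The layers come from revealing the input through many
weak observations, an idea familiar from stochastic localization~\cite{Eldan}.

\begin{lemma}\label{lem:noloss}
If the outputs of $V$ span an algebra, then $\Chat(W,V)=\Csem(W,V)$.
\end{lemma}

\begin{proof}
The outputs of $V^{\otimes k}$ span the algebra $\mathcal A^{\otimes k}$, and
$\Chat(W^{\otimes k},V^{\otimes k})\le k\,\Chat(W,V)$. By~\eqref{eq:BSvsU}
and~\eqref{eq:Csem} it is therefore enough to show that
\[
  \Chat(W,V)\ge\chi(X;EW)-\chi(X;EV)
\]
for a finite random variable $X$ and inputs $E_x$ of length one. By continuity
we may mix a little of a fixed input into every $E_x$, and so assume that all
$E_xV$ are $r$-interior for some $r>0$. Fix $\epsilon>0$.

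\emph{The layers.} Given $X$, let $Z_1,Z_2,\dots$ be independent. Each equals
$X$ with probability $\kappa>0$ and is uniform on the alphabet of $X$ otherwise.
Put $Y_j=(Z_1,\dots,Z_j)$, with $Y_0$ constant. For a value $y$ of $Y_j$ define
the input $G_y=\E[E_X|Y_j=y]$ and the $r$-interior state $\sigma_y=G_yV$.

By Bayes' rule, one observation changes every posterior probability of $X$ by a
factor that tends to $1$ as $\kappa\to0$, uniformly in the past. Fix $\kappa$ so
that $\|\sigma_{Y_j}-\sigma_{Y_{j-1}}\|\le r/2$ for all $j$. By the law of large
numbers and Fano's inequality, we can then fix $L$ with $H(X|Y_L)\le\epsilon$.
The chain rule gives
\begin{equation}\label{eq:layers1}
  \chi(Y_L;GW)\ge\chi(X;EW)-\epsilon .
\end{equation}
The numbers $I_j=\E S(\sigma_{Y_{j-1}})-\E S(\sigma_{Y_j})$ are nonnegative, and
\begin{equation}\label{eq:layers2}
  I_1+\dots+I_L=\chi(Y_L;GV)\le\chi(X;EV).
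\end{equation}

\emph{The ensemble.} Draw a labelled tree $\mathsf T$ of depth $L$. The root
carries the constant word $Y_0^n$. A node of depth $j-1$ with label $y^n$ has
$d_j=\lceil2^{n(I_j+\epsilon/L)}\rceil$ children, whose labels are drawn
independently from $P^n_{Y_j|Y_{j-1}}(\cdot|y^n)$. Every label at depth $j$ then
has the distribution $P_{Y_j}^n$.

Let $\rho^{(j)}$ be the average of $\sigma_{y^n}$ over the labels at depth $j$.
Thus $\rho^{(0)}=\sigma^{\otimes n}$ with $\sigma=\sigma_{Y_0}$, and
$\rho^{(L)}=G_{\mathsf T}V^{\otimes n}$, where $G_{\mathsf T}$ is the average of
the inputs $G_{y^n}$ over the leaves. Lemma~\ref{lem:step} applied at each node
of depth $j-1$ shows that $\E\|\rho^{(j)}-\rho^{(j-1)}\|_V\to0$. Hence
$\delta_{\mathsf T}\coloneqq\|\rho^{(L)}-\sigma^{\otimes n}\|_V$ satisfies
$\E\delta_{\mathsf T}\to0$. By the definition of the norm, there is an input
$R_{\mathsf T}$ such that
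\[
  E'_{\mathsf T}\coloneqq
  \frac{G_{\mathsf T}+\delta_{\mathsf T}R_{\mathsf T}}{1+\delta_{\mathsf T}}
  \qquad\text{satisfies}\qquad
  E'_{\mathsf T}V^{\otimes n}\ge\tau_{\mathsf T}\coloneqq
  \frac{\sigma^{\otimes n}}{1+\delta_{\mathsf T}} .
\]
We insert this ensemble, indexed by the random tree, into~\eqref{eq:Chat}.

\emph{The eavesdropper.} For large $n$ her average state $\bar\rho$ satisfies
$\bar\rho\ge\frac12\sigma^{\otimes n}\ge\frac12r^n\id$. So
$\tau_{\mathsf T}\le2\bar\rho$ and
$E'_{\mathsf T}V^{\otimes n}\le2r^{-n}\bar\rho$. By~\eqref{eq:split},
\[
  \hchi(\mathsf T;E'V^{\otimes n})\le2+\E\delta_{\mathsf T}\cdot\log(2r^{-n})=o(n).
\]

\emph{The receiver.} The input $G_{\mathsf T}$ is prepared by choosing a uniform
leaf. The tree and the position of this leaf determine its label, which has
the distribution $P^n_{Y_L}$. Data processing and the chain rule give
\[
  n\,\chi(Y_L;GW)\le\chi(\mathsf T;GW^{\otimes n})+\log(d_1\cdots d_L).
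\]
Replacing $G_{\mathsf T}$ by $E'_{\mathsf T}$ moves the receiver's state by at
most $\delta_{\mathsf T}$ in trace distance. The entropies of two states on
$H^{\otimes n}$ at trace distance $\delta$ differ by at most
$\delta n\log\dim H+1$~\cite{Audenaert}. So the Holevo information changes by
$o(n)$. With~\eqref{eq:layers1} and~\eqref{eq:layers2},
\[
  \chi(\mathsf T;E'W^{\otimes n})\ge
  n\big(\chi(X;EW)-\chi(X;EV)-2\epsilon\big)-o(n).
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Evaluation of the capacity}

\begin{proof}[Proof of Theorem~\ref{thm:evaluation}]
The assumptions on $K$ and $\mathcal A$ pass to tensor powers. By
Lemma~\ref{lem:congruence}, every ensemble satisfies
$\hchi(P;EV^{\otimes n})=\hchi(P;E\widetilde V^{\otimes n})$.
Theorem~\ref{thm:capacity} then gives $\Cer(W,V)=\Chat(W,\widetilde V)$. This
equals $\Csem(W,\widetilde V)$, by~\eqref{eq:BSvsU} if $\mathcal A$ is
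commutative and by Lemma~\ref{lem:noloss} if the outputs span $\mathcal A$.
\end{proof}

The quantum channels from $H_{\mathrm P}$ to $H$ form a convex set. Its
(relative) interior consists of the channels with a positive definite Choi
matrix.

\begin{corollary}\label{cor:quantum}
Let $W$ be a quantum channel, and let the eavesdropper hold the environment.
\begin{enumerate}
\item If $W$ is an extreme point, then $\Cer(W,V)=\Csem(W,V)$.
\item If $W$ is an interior point, then $\Cer(W,V)=0$. Moreover, every code with
at least two messages satisfies $\varphi(\mathcal C)\ge1-4e(\mathcal C)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $K_1,\dots,K_q$ be linearly independent Kraus operators of $W$. Up to an
isometry, $V(\rho)=\sum_{j,k}\tr[K_k^*K_j\rho]\,|j\rangle\langle k|$. By Choi's
theorem~\cite[Theorem~5]{Choi}, $W$ is extreme if and only if the $q^2$
operators $K_k^*K_j$ are linearly independent. This says that $V$ maps onto
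$\mathcal L(\mathbb C^q)$, so Theorem~\ref{thm:evaluation} gives the first claim.

For the second claim, let $U$ be the isometry of the channel. Define
$K:H_{\mathrm P}\otimes H\to H'$ on basis vectors by
$K|a\rangle|b\rangle=(\langle b|\otimes\id)U|a\rangle$. Then
$V(\rho)=K(\rho\otimes\id)K^*$. The matrix $K^*K$ is the transposed Choi matrix
of $W$, so $K_{(n)}=K^{\otimes n}$ is injective. An optimal $\tau$ therefore has
the form $K_{(n)}TK_{(n)}^*$ with $0\le T\le E_m\otimes\id$ for all $m$.

Take $m\ne m'$, let $B$ be the image of $D_m$ under the adjoint of
$W^{\otimes n}$, and let $B'=\id-B$. Both lie between $0$ and $\id$. Then
\begin{align*}
  T&\le2(B\otimes\id)T(B\otimes\id)+2(B'\otimes\id)T(B'\otimes\id)\\
   &\le2\,(BE_{m'}B+B'E_mB')\otimes\id .
\end{align*}
Since $V^{\otimes n}$ preserves the trace,
$\tr\tau\le2\tr BE_{m'}+2\tr B'E_m\le4e(\mathcal C)$.
\end{proof}

\begin{corollary}\label{cor:cq}
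Let $(W,V)$ be a classical-quantum wiretap channel with
\[
  V(x)=\sum_zT(z|x)\,|\psi_z\rangle\langle\psi_z| ,
\]
where $T$ is a classical channel and the unit vectors $\psi_z$ are linearly
independent. Then $\Cer(W,V)=\Csem(W,T)$. Every $V$ with two input letters has
this form.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:evaluation} with the diagonal algebra and
$K|z\rangle=|\psi_z\rangle$. For two letters, let $\Gamma=V(0)+V(1)$ and choose
an orthonormal basis $\{e_z\}$ of $\supp\Gamma$ that diagonalizes
$\Gamma^{-1/2}V(0)\Gamma^{-1/2}$. It also diagonalizes
$\Gamma^{-1/2}V(1)\Gamma^{-1/2}$. So we can take $\psi_z$ proportional to
$\Gamma^{1/2}e_z$, as in the reverse test of~\cite{Matsumoto}.
\end{proof}

If the $V(x)$ are themselves pure states with linearly independent vectors,
then $T$ is noiseless and $\Cer=0$ for every receiver. This includes every
finite constellation of distinct coherent states at the eavesdropper, however
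weak.

\begin{example}\label{ex:binary}
Let $V(\pm)=\frac12(\id+a\mathsf Z\pm b\mathsf X)$, with Pauli matrices
$\mathsf X,\mathsf Z$, $a\ne0$ and $0<b<\sqrt{1-a^2}$. These states are mixtures
of the pure states $\frac12(\id+a\mathsf Z\pm\sqrt{1-a^2}\,\mathsf X)$. So $T$
is the binary symmetric channel with crossover probability
$\frac12(1-b/\sqrt{1-a^2})$. Take $W=T$. Then $\Cer=0$. For uniform $P$,
Lemma~\ref{lem:congruence} and~\eqref{eq:BSvsU} give
$\Csem\ge\chi(P;T)-\chi(P;V)=\hchi(P;V)-\chi(P;V)>0$.

Now add two letters that both give the receiver the same erasure symbol. Choose
the eavesdropper's states for them so that her four states span
$\mathcal L(\mathbb C^2)$. By Theorem~\ref{thm:evaluation}, the erasure secrecy
capacity jumps from zero to at least the former value of $\Csem$.
\end{example}

\begin{example}[The regularization is needed]\label{ex:trine}
For $0<p<1$, $\zeta=e^{2\pi i/3}$ and $x\in\mathbb Z_3$, let $V_p(x)$ be the
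pure state with vector $\sqrt{1-p}\,|0\rangle+\zeta^x\sqrt p\,|1\rangle$.
Consider the wiretap channel $(V_{1/2},V_p)$.

The output for an input $E$ of length one is an affine function of the point
$\sum_xE(x)\zeta^x$ of the unit disc. Any two such points lie on a chord, and
the two ends of the chord correspond to distinct pure states. By
Lemma~\ref{lem:congruence}, $\hD$ of the two outputs is the classical relative
entropy of their weights on these ends, which does not depend on $p$. Hence
$\hchi(P;EV_p)=\hchi(P;EV_{1/2})\ge\chi(P;EV_{1/2})$, and the term $n=1$
in~\eqref{eq:Chat} is zero.

For $n=2$, encode a uniform $u\in\mathbb Z_3$ as $(x,x+u)$ with $x$ uniform. The
output of $V_p^{\otimes2}$ is
\[
  (1-p)^2|00\rangle\langle00|+p^2|11\rangle\langle11|
  +2p(1-p)|\Psi_u\rangle\langle\Psi_u|,
\]
where $\Psi_u=(|10\rangle+\zeta^u|01\rangle)/\sqrt2$. It commutes with its
average over $u$, so $\hchi=\chi=2p(1-p)$. Therefore
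$\Cer(V_{1/2},V_p)\ge\frac12\big(\frac12-2p(1-p)\big)=(p-\frac12)^2$.
\end{example}

\section{Further Perspectives}

Theorem~\ref{thm:capacity} covers all finite-dimensional wiretap channels, but
our comparison with $\Csem$ does not. For a qubit eavesdropper,
Theorem~\ref{thm:evaluation} settles the cases where her states fill a segment
or a solid in the Bloch ball. The planar case, which contains
Example~\ref{ex:trine}, is open. So is the case of a general quantum channel on
the boundary that is not extreme.

The security component of our codes is explicit, but the inner ensemble of
Lemma~\ref{lem:noloss} may need a very large block length. It would be useful
to know how this length must grow as a channel approaches a point where $\Cer$
jumps. Strong converses and channels of infinite dimension have not been
treated here.

\appendix
\section{Technical Lemmas}

\begin{lemma}\label{lem:moment}
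Let $t\ge2$ be even, and let $B_1,\dots,B_d$ be $t$-wise independent random
operators on $H$. Suppose that $0\le B_j\le\gamma\id$ with $0<\gamma\le d$, and
that $\frac1d\sum_j\E B_j\le\id$. Then $Z=\frac1d\sum_j(B_j-\E B_j)$ satisfies
\[
  \E\|Z\|^t\le6\,t!\,(\dim H)^2(\gamma/d)^{t/2}.
\]
\end{lemma}

\begin{proof}
We have $\|Z\|^t\le\tr Z^t\le\dim H\cdot\|Z\|^t$, and $\E\tr Z^t$ does not change
if the $B_j$ are made fully independent. It thus suffices to prove the bound
with one factor $\dim H$ for independent $B_j$.

Put $\kappa=\gamma/d\le1$. The summands of $Z$ are centered and have norm at
most $\kappa$. The sum of their expected squares is at most
$d^{-2}\sum_j\E B_j^2\le\kappa\id$. Under these conditions the matrix Bernstein
inequality~\cite[Theorem~1.4]{Tropp} gives
\[
  \Pr[\|Z\|\ge u]\le2\dim H\cdot\exp\Big(-\frac{u^2/2}{\kappa+\kappa u/3}\Big).
\]
For $u=w\sqrt\kappa$, the fraction is at least $\frac{w^2/2}{1+w/3}\ge w-1$.
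Hence
\[
  \E\|Z\|^t\le2e\dim H\cdot\kappa^{t/2}\int_0^\infty tw^{t-1}e^{-w}\,dw
  \le6\,t!\,\dim H\cdot\kappa^{t/2}.\qedhere
\]
\end{proof}

The last lemma is a form of the known transformer identity for operator
perspectives (cf.~\cite{KA,HM}). We include the short proof.

\begin{lemma}\label{lem:congruence}
Let $\mathcal A$ be a $*$-algebra of operators, and let $K$ be injective with
$\tr KYK^*=\tr Y$ for all $Y\in\mathcal A$. If $\rho,\sigma\in\mathcal A$ are
positive and $\supp\rho\subseteq\supp\sigma$, then
$\hD(K\rho K^*\|K\sigma K^*)=\hD(\rho\|\sigma)$.
\end{lemma}

\begin{proof}
Consider the polar decomposition $K\sigma^{1/2}=(K\sigma K^*)^{1/2}J$. As $K$ is
injective, $J$ maps $\supp\sigma$ isometrically onto $\supp K\sigma K^*$. With
$A=\sigma^{-1/2}\rho\sigma^{-1/2}$,
\[
  (K\sigma K^*)^{-1/2}\,K\rho K^*\,(K\sigma K^*)^{-1/2}=JAJ^* .
\]
It follows that $g(K\rho K^*,K\sigma K^*)=K\,g(\rho,\sigma)\,K^*$. Since
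$g(\rho,\sigma)\in\mathcal A$, taking the trace proves the claim.
\end{proof}

\end{document}
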